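\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\let\hat\widehat
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Finite-sample FDR control under adaptive covariate shift\\ with logged weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

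\begin{document}
\maketitle

\begin{abstract}
Weighted conformalized selection controls the false discovery rate (FDR) when the calibration data are i.i.d.~under one known covariate shift. In a screening campaign the shift keeps changing, because each experiment is chosen, and the predictor is refit, in light of earlier outcomes. We show that finite-sample control is still possible. Suppose the law of the outcome given the features does not change, and each round's likelihood ratio to the target is logged. Then a one-pass randomized procedure has FDR at most $q$ for every sampling policy and every retraining scheme. It needs no exchangeability, no stability and no bound on the weights.

The guarantee costs little when the number of rounds $n$ is fixed in advance. Assume a second-moment bound on the weights and a minimum list size. The procedure then turns any heuristic that can hit requested error levels near $q$ to within $\varepsilon$ into a valid rule with population FDR $q-O(\varepsilon^2+1/n)$. For a known target and bounded weights we give a second procedure, also valid in finite samples, which may train on all but a vanishing fraction of the labels. If the cutoff is regular, the design converges, the regression estimate is consistent and the learned lists settle faster than $1/\log n$, its population false discovery proportion is asymptotically normal. Its variance equals a local minimax lower bound for all rules, valid or not, that converge to the same list. Last, we show that rules which must tolerate optional stopping, and which keep improving with more data, have slack of order at least $n^{-1/2}$.
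\end{abstract}

\section{Introduction}

Screening is rarely done in one shot. A drug discovery team assays some compounds, refits its activity model, and lets the new model and the chemists decide what to assay next. An admissions office revises its criteria after seeing how earlier classes fared. When such a campaign ends, the decision maker wants a shortlist in which few candidates are false leads.

Jin and Cand\`es~\cite{JC} solved this problem for campaigns without feedback. Their weighted conformalized selection (WCS) controls the FDR in finite samples if the labeled units are i.i.d.~from one shifted distribution and the predictor was trained on other data. Their motivating examples are the two above, where the shift comes from the choices of an experimenter. An experimenter who learns from the outcomes violates both conditions, and the weighted exchangeability on which the proof rests is lost.

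This paper asks what the log of such a campaign can guarantee. It turns out to support the same finite-sample FDR control. Under regularity conditions, it also supports the best possible first-order accuracy.

\subsection{Reliable selection under adaptive shift}

A unit has features $X\in\cX$, an outcome $Y$ and a threshold $c$, which we count among the features. It is null if $L=\ind\{Y\le c\}$ equals one. Let $Q$ be the target law of $X$, and let $\eta(x)=\PP(L=1\mid X=x)$ be arbitrary and unknown. We write $Q(g)$ for $\int g\,dQ$ and $Q(g\mid A)$ for $Q(g\ind_A)/Q(A)$.

The campaign has $n$ rounds, and $\cF_t$ is everything known after round $t$. An object indexed by $t$ is \emph{predictable} if it is $\cF_{t-1}$-measurable, and $\EE_t$ denotes expectation given $\cF_{t-1}$. In round $t$ the experimenter picks any predictable distribution $P_t$ and observes
\[
X_t\mid\cF_{t-1}\sim P_t,\qquad L_t\mid (X_t,\cF_{t-1})\sim\mathrm{Bern}(\eta(X_t)).
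\]
The log records the weight function $w_t=dQ/dP_t$, with $w_t=\infty$ on the part of the target that $P_t$ does not reach. The rule that produced $P_t$ is unknown and cannot be rerun. For a predictable function $g$ that is bounded or nonnegative and vanishes on $\{w_t=\infty\}$,
\begin{equation}\label{eq:ipw}
\EE_t\big[w_t(X_t)g(X_t)\big]=Q(g),\qquad \EE_t\big[w_t(X_t)g(X_t)L_t\big]=Q(g\eta).
\end{equation}

A procedure outputs a region $\hat A\subseteq\cX$ and selects the candidates inside it. The \emph{population false discovery proportion} (FDP) of a region is $f(A)=Q(\eta\mid A)$, with $f(A)=0$ if $Q(A)=0$. For a level $q\in(0,1)$, our goal is
\begin{equation}\label{eq:goal}
\EE f(\hat A)\le q .
\end{equation}
This is FDR control~\cite{BH} in both of the usual settings.

\paragraph{A fresh test batch.} As in~\cite{JC}, let $m$ test units be drawn i.i.d.~from the target, independently of the campaign. Given $\hat A$ and given which units fall in it, each selected unit is null with probability $f(\hat A)$. So the FDR is $\EE[f(\hat A)\{1-(1-Q(\hat A))^m\}]$, which is at most $q$ for every $m$.

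\paragraph{A fixed library.} Let $\cX$ be a library of $m$ compounds with fixed labels $\eta(x)\in\{0,1\}$, and let $Q$ be uniform. Then $f(\hat A)$ is the realized FDP of the list. The only randomness is in the sampling and the procedure, so no independence among compounds is assumed. The list may contain assayed compounds. Deleting those known to be null can only lower its FDP.

\subsection{Preview of theoretical contributions}

\paragraph{Pooling the rounds fails.}
It is tempting to run WCS with the likelihood ratio of the target to the average design. The FDR can then tend to one, even for a fixed score and weights at most two (Proposition~\ref{prop:pooled}).

\paragraph{Budgeted selection is always valid.}
We propose one list per round and run a lottery among the lists at the end. A list earns probability when the unit labeled in its round falls inside it. If that unit is null, the same amount is charged to a budget of size $q$. The expected population FDP equals the expected amount spent, which gives~\eqref{eq:goal} for every policy and learner (Theorem~\ref{thm:valid}).

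\paragraph{Validity has a second-order cost.}
Each round aims at the error level that the remaining budget can afford. With a fixed horizon, a minimum list size and a second-moment bound on the weights, aiming errors of size $\varepsilon$ waste only $O(\varepsilon^2+1/n)$ of the budget (Theorem~\ref{thm:tight}). For a smooth regular cutoff, the power is within $O(1/n)$ of that of the oracle cutoff for the same model.

\paragraph{Labels can be used twice without first-order loss.}
For known $Q$ and bounded weights, the training rounds can also pay for most of the final list. Under regularity and convergence conditions, $\sqrt n\,(f(\hat A)-q)$ is then asymptotically normal, and~\eqref{eq:goal} still holds in finite samples (Theorem~\ref{thm:prepay}, Corollary~\ref{cor:eff}). No rule converging to the same list has smaller local minimax error (Theorem~\ref{thm:lower}). Proposition~\ref{prop:horizon} explains why we fix the horizon.

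\subsection{Related work}

Conformal selection was introduced in~\cite{JC0} and extended to a fixed covariate shift in~\cite{JC}, using the weighted exchangeability of~\cite{TBCR}. Later work boosts its power~\cite{LR}, allows general risks~\cite{BJ}, and shows that the plain Benjamini--Hochberg procedure can fail with weighted p-values~\cite{Lim}. Labels can be reused for model choice if enough symmetry is preserved~\cite{OptCS,ACS}, and limit laws for the FDP of conformal methods appear in~\cite{Gazin}. These results concern independent or exchangeable calibration data.

Our sampling model is known as multistep feedback covariate shift. Exact conformal prediction is possible in it by weighting permutations of the data~\cite{Fann,NJ,Prin24}. This requires evaluating the policy on histories that never occurred. The closest work on risk control is conformal policy control~\cite{CPC}. Its bound has an additive stability term, and its implementation replaces the permutation weights by those of a mixture of past policies. If the weights have a known uniform bound, rejection sampling yields an i.i.d.~subsample, to which~\cite{JC0} applies with a score fixed beforehand. That route discards data and does not cover unbounded weights.

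Martingale confidence bounds need only logged propensities~\cite{WS,XKM}; see also~\cite{Guo} for policy learning. They certify a high-probability statement and so keep a margin of order at least $n^{-1/2}$. Online methods control errors accumulated over a stream of decisions~\cite{GC,LFR,Gu}, whereas we certify one final list. We know of no earlier procedure that satisfies~\eqref{eq:goal} for all policies, from logged weights alone, with slack $O(1/n)$ under a second-moment condition or with an efficient FDP.

Several of our ingredients are borrowed. Spending an error budget recalls alpha-investing~\cite{FS}, and returning a random iterate is the usual online-to-batch device. Randomization is used for FDR control in the pruning step of WCS and in~\cite{XR}. Our lottery probabilities are stick-breaking weights, as in~\cite{Hadad}, and aiming at the affordable level is the re-solving heuristic of revenue management~\cite{JK}. Section~\ref{sec:eff} uses online augmented weighting~\cite{LvdL,ZC}. It also uses the observation, central to the cram method~\cite{Cram}, that the difference of two similar rules is cheap to estimate.

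\section{Pooled weights do not control the FDR}

If the $n$ rounds are regarded as one data set, its shift from the target is $\bar w=dQ/d\bar P$, where $\bar P=n^{-1}\sum_tP_t$. One might hope that WCS remains approximately valid with this weight function. The next result, proved in Appendix~\ref{app:pooled}, shows otherwise.

\begin{prop}\label{prop:pooled}
Fix $m\ge1$ and $q\in(0,1)$. There are a target, a fixed monotone score and, for each $n$, an adaptive design with all $w_t\le2$, for which WCS with weight function $\bar w$ has FDR tending to one as $n\to\infty$. This holds for each of its three pruning options.
\end{prop}

The experimenter in the example follows up on close neighbors of earlier failures. This raises the pooled density at those failures, and so removes their weight after the fact. A valid method must account for the order in which the data arrived.

\section{Finite-sample FDR control}

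\subsection{Budgeted selection}

Algorithm~\ref{alg:one} tracks two numbers: the lottery probability $M_t$ not yet assigned and the error budget $G_t$ not yet spent. Their ratio is the FDP that the remaining lists can afford. Before each round, the analyst proposes a region $B_t$ and a rate $h_t\ge0$. Typically $B_t$ holds the top candidates of a model fitted to the first $t-1$ labels. The algorithm trims from $B_t$ the points whose weight could overdraw the budget. It does not influence the sampling, so it can be run on the log afterwards, provided the proposal for round $t$ uses only earlier rounds.

\begin{algorithm}[h]
\caption{Budgeted selection}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE Log $\{(X_t,L_t,w_t)\}_{t=1}^n$, level $q$, predictable regions $B_t$ and rates $h_t\ge0$.
\STATE Set $M_0=1$ and $G_0=q$.
\FOR{$t=1,\dots,n$}
\STATE Set $\theta_t=G_{t-1}/M_{t-1}$ and $A_t=\{x\in B_t\colon w_t(x)<\infty,\ h_tw_t(x)\le\min(\theta_t,1/2)\}$.
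\STATE Set $\rho_t=h_tw_t(X_t)\ind\{X_t\in A_t\}$ and $\pi_t=M_{t-1}\rho_t$.
\STATE Set $M_t=M_{t-1}-\pi_t$ and $G_t=G_{t-1}-\pi_tL_t$.
\ENDFOR
\STATE Draw $T=t$ with probability $\pi_t$, and $T=\infty$ with probability $M_n$.
\ENSURE $\hat A=A_T$, where $A_\infty=\varnothing$.
\end{algorithmic}
\end{algorithm}

The algorithm does not use $Q$. It needs each $w_t$ only up to a constant factor, which can be absorbed in $h_t$.

\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:valid}
For every $Q$, $\eta$ and $n$, every adaptive design, and all predictable $B_t$ and $h_t$, Algorithm~\ref{alg:one} satisfies
\[
\EE f(\hat A)=q-\EE G_n\le q .
\]
\end{theorem}

The proof is in Appendix~\ref{app:valid}. The lottery favors each round in proportion to the weight of its labeled unit. Given $T=t$ and $\cF_{t-1}$, the winning unit $X_t$ therefore has law $Q(\cdot\mid A_t)$, just like a selected test unit. The budget ensures that the winning unit is null with probability at most $q$.

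\begin{remark}[Estimated weights]
Suppose the algorithm uses predictable $\hat w_t$ with $\Gamma^{-1}w_t\le\hat w_t\le\Gamma w_t$. Each side of identity~\eqref{eq:fair} in the proof changes by a factor of at most $\Gamma$. Hence $\EE f(\hat A)\le\Gamma^2q$, which parallels the bound in~\cite{JC}.
\end{remark}

\begin{remark}[Thresholds seen only in the target]
For individual treatment effects, a labeled unit reveals $(X_t,Y_t)$ but no threshold. Suppose the weights are normalized and each round also supplies an independent unlabeled draw $(X_t',c_t')$ from the target. Take a predictable score $V_t(x,y)$, nondecreasing in $y$, and a predictable $b_t\in[0,M_{t-1}]$. Let
\[
A_t=\{(x,c)\colon V_t(x,c)\le0,\ w_t(x)<\infty,\ b_tw_t(x)\le G_{t-1}\}.
\]
Award $\pi_t=b_t\ind\{(X'_t,c'_t)\in A_t\}$ and charge $b_tw_t(X_t)\ind\{(X_t,Y_t)\in A_t\}$. If $Y\le c$ and $(X,c)\in A_t$, then $(X,Y)\in A_t$. So the expected charge is at least $\EE_t[\pi_tf(A_t)]$. The charges total at most $q$, and~\eqref{eq:goal} follows.
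\end{remark}

\subsection{Little of the budget is wasted}\label{sec:tight}

We now tune the rates. Fix $2\le N\le n$, a minimum list size $u>0$, and $0<\gamma\le\min(q/2,1-q)$. Call round $t$ \emph{active} if it is among the last $N$ rounds and $|\theta_t-q|\le\gamma$. Set
\begin{equation}\label{eq:rate}
h_t=\frac{4}{u\,(n-t+1)}\ \text{ in active rounds},\qquad h_t=0\ \text{ otherwise}.
\end{equation}
In an active round the analyst tries to propose a list with FDP $\theta_t$, by any heuristic. We describe the result by
\begin{equation}\label{eq:aim}
f(B_t)-q=\lambda_t(\theta_t-q)+e_t,\qquad 1\le\lambda_t\le\Lambda,
\end{equation}
with $\lambda_t$ predictable and $\Lambda$ constant. This is no restriction, since one may take $\lambda_t=1$ and let $e_t$ be the aiming error. Allowing $\lambda_t>1$ covers heuristics that overcorrect.

\begin{theorem}\label{thm:tight}
Use the rates~\eqref{eq:rate}. Suppose that $Q(B_t)\ge u$ and $Q(w_t\mid B_t)\le W$ almost surely in active rounds. Put $\varepsilon^2=\EE[e_T^2;\,T<\infty]$ and $\cE=2\varepsilon^2+112\,W/(quN)$. Then
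\[
0\le q-\EE f(\hat A)\le\frac{\cE}{\gamma^2},\qquad
\PP(T=\infty)\le\frac{\cE}{\gamma^2},\qquad
\EE\big[(f(\hat A)-q)^2;\,T<\infty\big]\le\Lambda\,\cE .
\]
\end{theorem}

The proof is in Appendix~\ref{app:tight}. A heuristic may exceed its level by $\varepsilon$, and a safety margin would cost as much. Here the repair costs only $\varepsilon^2$, and $\varepsilon$ need not be known. The last bound shows that the lottery does not meet its target by mixing very good lists with very bad ones.

The condition on the weights bounds a second moment under $P_t$, and $uN/W$ acts as an effective number of labels in the list. If a constant share of each $P_t$ is the target conditioned on a list of size comparable to $u$, this number is of order $N$, however small $u$ is.

We give two ways to make $\varepsilon$ small. Let $n_1=n-2N\ge0$. The first $n_1$ rounds train the model, the next $N$ form a pilot, and the last $N$ run the lottery. The first corollary needs no smoothness or monotonicity.

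\begin{corollary}[Finitely many lists]\label{cor:library}
Let $Q$ be known. Let $B^1,\dots,B^J$ be $\cF_{n_1}$-measurable regions with $Q(B^i)\ge u$ and $Q(w_t\mid B^i)\le W$ for all $i$ and $t>n_1$, where $W$ is known. Suppose every level in $[q-\gamma,q+\gamma]$ is within $\varepsilon_0$ of some $f(B^i)$. There are proposals for which Theorem~\ref{thm:tight} holds with $\Lambda=1$ and
\[
\varepsilon^2\le2\varepsilon_0^2+C\,W\log(2J)/(uN),
\]
where $C$ is a universal constant.
\end{corollary}

For a fixed library, take all top-$k$ lists with $k\ge um$. Consecutive FDPs differ by at most $1/(um)$. So $\varepsilon_0=1/(um)$ works as soon as one list has FDP at most $q-\gamma$ and another at least $q+\gamma$.

For a continuum of lists, a slope condition removes the logarithm.

\begin{assumption}[Regular cutoff]\label{ass:reg}
The analyst has an $\cF_{n_1}$-measurable increasing family $\{B(v)\colon|v|\le2a\}$, where $a>0$ is a constant. With $F(v)=f(B(v))$, almost surely for all $v\le v'$,
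\[
u\le Q(B(v))\le\Lambda u,\quad Q(B(v')\setminus B(v))\le\Lambda u\,(v'-v),\quad v'-v\le F(v')-F(v)\le\Lambda(v'-v).
\]
Moreover, $F(v^*)=q$ for some $|v^*|\le a/2$.
\end{assumption}

For example, let $B(v)$ be the top fraction $ue^{(v+2a)/\kappa}$ of a ranking. Then $\kappa F'(v)$ is the null probability of the last candidate minus the list average, and the lower slope bound says that this gap is at least $\kappa$. A wrong guess for $\kappa$ affects accuracy but not validity. We call $B(v^*)$ the oracle list.

The pilot is a Robbins--Monro recursion~\cite{RM}, in which $\Pi$ projects onto $[-a,a]$ and $g_s$ is computed in round $t=n_1+s$:
\begin{equation}\label{eq:rm}
v_1=0,\qquad v_{s+1}=\Pi\Big(v_s-\frac{g_s}{s+1}\Big),\qquad \hat v=v_{N+1}.
\end{equation}
We measure power by the mass of true discoveries, $\TP(A)=Q((1-\eta)\ind_A)$.

\begin{corollary}[Regular cutoff]\label{cor:regular}
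Suppose Assumption~\ref{ass:reg} holds, $\gamma\le a$, and $Q(w_t\mid B(v))\le W$ for all $v$ and $t>n_1$. Take $g_s=u^{-1}w_t(X_t)\ind\{X_t\in B(v_s)\}(L_t-q)$, and propose $B_t=B(\hat v+\theta_t-q)$ in active rounds. Then Theorem~\ref{thm:tight} holds with $\varepsilon^2\le\Lambda^3W/(uN)$. If also $F$ and $v\mapsto Q(B(v))/u$ have second derivatives bounded by $\Lambda$, then
\[
\EE\bigg[\frac{\TP(\hat A)}{\TP(B(v^*))}\bigg]\ge1-C(q,\gamma,\Lambda)\,\frac{W}{uN}.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cors}.

\section{Efficient selection}\label{sec:eff}

In the two corollaries, the training rounds do not help to calibrate. We now put them to work, assuming that integrals against $Q$ can be computed and that $w_t\le W$ everywhere for a known constant $W$.

\subsection{Paying in advance}

Write $\phi_B=\ind_B/Q(B)$, so that $f(B)=Q(\phi_B\eta)$ is linear in $\phi_B$. During training we accumulate an average $H$ of the current lists, together with an estimate $D$ of $Q(H\eta)$. Later rounds then have to estimate only the difference between the final list and $H$. This has small variance if the lists have settled.

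Let $b=1+W/u$ and $k_1=\lceil2+6b/\gamma\rceil$. We require $0<\gamma\le\min(q/3,a)$ and $k_1\le N\le n_1=n-2N$.

\begin{algorithm}[h]
\caption{Budgeted selection with prepayment}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE The log, $Q$, $q$, $N$, $\gamma$; predictable regions $B_t$ and regression estimates $\hat\eta_t\colon\cX\to[0,1]$ for $t\le n_1$; an $\cF_{n_1}$-measurable family $\{B(v)\colon|v|\le2a\}$. All regions have $Q$-mass at least $u$.
\STATE For $t\le n_1$, set $\hat f_t=Q(\phi_{B_t}\hat\eta_t)+w_t(X_t)\phi_{B_t}(X_t)\{L_t-\hat\eta_t(X_t)\}$.
\STATE Let $\tau$ be the first $t\le n_1$ with $n_1^{-1}\sum_{s\le t}\hat f_s>q-3\gamma$, or $n_1$ if there is none.
\STATE Set $H=n_1^{-1}\sum_{t\le\tau}\phi_{B_t}$ and $D=n_1^{-1}\sum_{t\le\tau}\hat f_t$.
\STATE For $t>n_1$, define $\xi_t(v)=D-q+w_t(X_t)\{\phi_{B(v)}(X_t)-H(X_t)\}L_t$.
\STATE Compute $\hat v$ from~\eqref{eq:rm} with $g_s=\xi_{n_1+s}(v_s)$. Set $M_{n-N}=1$ and $S_{n-N}=0$.
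\FOR{$t=n-N+1,\dots,n$}
\STATE Set $k=n-t+1$ and $z_t=S_{t-1}/M_{t-1}$.
\STATE If $k\ge k_1$ and $|z_t|\le\gamma$, set $\rho_t=2/k$, $A_t=B(\hat v+z_t)$, $\xi_t=\xi_t(\hat v+z_t)$. Otherwise set $\rho_t=\xi_t=0$.
\STATE Set $\pi_t=M_{t-1}\rho_t$, $M_t=M_{t-1}-\pi_t$ and $S_t=S_{t-1}-\pi_t\xi_t$.
\ENDFOR
\ENSURE $\hat A=A_T$, with $T$ drawn as in Algorithm~\ref{alg:one}.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

The error of the prepayment is a stopped martingale,
\[
\zeta=D-Q(H\eta)=\frac1{n_1}\sum_{t\le\tau}\{\hat f_t-f(B_t)\}.
\]
Under Assumption~\ref{ass:reg}, we measure how far the early lists are from the oracle list of the final model by
\[
\iota=\frac1{n_1}\sum_{t\le n_1}\EE\,Q\big(B_t\sd B(v^*)\big).
\]

\begin{theorem}\label{thm:prepay}
Suppose $w_t\le W$ for all $t$.
\begin{enumerate}[(i)]
\item For every $\eta$, every such adaptive design and all inputs as specified, Algorithm~\ref{alg:two} satisfies $\EE f(\hat A)\le q$.
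\item Suppose also that Assumption~\ref{ass:reg} holds, and put $\omega=\gamma+\iota+N^{-1/2}$. For a constant $C=C(q,u,W,\Lambda,a)$,
\[
\EE\big[(f(\hat A)-q+\zeta)^2;\,T<\infty\big]\le\frac{C\omega}{N},\qquad
\PP(T=\infty)+q-\EE f(\hat A)\le\frac{C\omega}{\gamma^2N}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:prepay}. It has three main ideas.
\begin{itemize}
\item \emph{A common error.} All later charges are off by the same $\zeta$. Since $\EE\zeta=0$, this is harmless when the lottery probabilities sum to one.
\item \emph{A reserve.} The prepayment stops short of $q$. The reserve covers the case in which some probability is left unassigned.
\item \emph{Cheap corrections.} The last $2N$ rounds have variance of order $\omega$, so few of them are needed.
\end{itemize}

\begin{corollary}[Efficiency]\label{cor:eff}
Let $n\to\infty$ with $Q$ and the constants fixed, and with null probabilities $\eta_n\to\eta$ uniformly. Take $N=\lceil n/\log n\rceil$ and $\gamma=\log^{-2}n$. Suppose that $w_t\le W$, Assumption~\ref{ass:reg} holds, and $\iota=o(1/\log n)$. Suppose also that, for a fixed region $A^*$ and a fixed distribution $P$,
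\[
\frac1{n_1}\sum_{t\le n_1}\EE\Big[Q(B_t\sd A^*)+Q(|\hat\eta_t-\eta|)+\|P_t-P\|_1\Big]\to0 ,
\]
where $\|\cdot\|_1$ is the total variation norm. Then, with $w=dQ/dP$,
\[
\sqrt n\,\{f(\hat A)-q\}\Rightarrow\mathcal N(0,\sigma_w^2),\qquad
\sigma_w^2=\frac{Q\big(w\,\eta(1-\eta)\ind_{A^*}\big)}{Q(A^*)^2}.
\]
Moreover, $n\,\EE[(f(\hat A)-q)^2;\,T<\infty]\to\sigma_w^2$, $\PP(T=\infty)=o(n^{-1}\log^4n)$, and $Q(\hat A\sd A^*)\to0$ in probability.
\end{corollary}

The proof is in Appendix~\ref{app:eff}. The final model is trained on $(1-o(1))n$ labels, and the same labels steered the sampling. For comparison, suppose the data are i.i.d.~from $P$ and $A^*$ is given. By the delta method, the self-normalized estimate of $f(A^*)$ that underlies weighted conformal p-values has asymptotic variance $\sigma_w^2+\Var_P\{w(\eta\phi_{A^*}-q)\}$.

\subsection{The variance cannot be improved}

Fix $\eta$ with values in $[c_0,1-c_0]$ for some $c_0>0$, and a region $A^*$ with $Q(A^*)>0$ and $f(A^*)=q$. For a bounded function $\psi$, let $\EE_\vartheta$ and $f_\vartheta$ refer to the null probabilities $\eta+\vartheta\psi/\sqrt n$. Consider any sequence of designs and selection rules that depend only on the observations and on independent randomness. Its local risk is
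\[
\mathcal R(\psi)=\lim_{\Theta\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\vartheta|\le\Theta}\ n\,\EE_\vartheta\big[(f_\vartheta(\hat A)-q)^2;\,Q(\hat A)>0\big].
\]

\begin{theorem}\label{thm:lower}
Suppose $Q(\hat A\sd A^*)\to0$ in probability at $\vartheta=0$. The rule need not control the FDR.
\begin{enumerate}[(i)]
\item If $\|n^{-1}\sum_tP_t-P\|_1\to0$ in probability at $\vartheta=0$, and $w=dQ/dP$ is bounded, then $\mathcal R(\psi)\ge\sigma_w^2$ for $\psi=w\phi_{A^*}\eta(1-\eta)/\sigma_w^2$.
\item Let $\sigma_*=Q(\sqrt{\eta(1-\eta)}\mid A^*)$. For every adaptive design, $\mathcal R(\psi)\ge\sigma_*^2$ for $\psi=\sqrt{\eta(1-\eta)}/\sigma_*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Algorithm~\ref{alg:two} attains bound (i) whenever the conditions of Corollary~\ref{cor:eff} hold along bounded sequences of $\vartheta$.

An analyst who also controls the design can approach bound (ii). In the training rounds, sample from $Q$ with a fixed probability $\epsilon\in(0,1)$, and otherwise from the $Q$-density proportional to $\ind_{B_t}\sqrt{\hat\eta_t(1-\hat\eta_t)}$. Sample from $Q$ afterwards. Then $w_t\le1/\epsilon$. If $B_t$ and $\hat\eta_t$ converge as in the corollary, so does the design, and its limit has $\sigma_w^2\le\sigma_*^2/(1-\epsilon)$. By Jensen's inequality $\sigma_*^2\le q(1-q)$, whatever the size of the list.

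\subsection{Optional stopping has a first-order cost}

Algorithm~\ref{alg:one} stays valid if the campaign stops early, but Theorem~\ref{thm:tight} uses the horizon. Some such restriction is necessary, even with no shift.

\begin{prop}\label{prop:horizon}
Let all $P_t=Q$. Suppose $\eta\le1-c_0$ and $0<\alpha\le c_0/2$, and put $\eta'=(1+\alpha)\eta$. Let $\hat A_n$ and $\hat A_{n'}$ be possibly randomized outputs after $n<n'$ rounds. Suppose that, under both $\eta$ and $\eta'$,
\begin{enumerate}[(a)]
\item $\EE f(\hat A_\nu)\le q$ for every $\nu\in\{n,n'\}$ chosen from the first $n$ observations;
\item $\EE|f(\hat A_{n'})-q|\le q\alpha\exp(-2n\alpha^2/c_0)/16$.
\end{enumerate}
Then $q-\EE f(\hat A_n)\ge q\alpha/16$ under $\eta$.
\end{prop}

The proof is in Appendix~\ref{app:horizon}. Take $\alpha=n^{-1/2}$. A rule that is valid under optional stopping, and whose FDP eventually converges to $q$ under both laws, must waste $q/(16\sqrt n)$ of its budget at time $n$. In contrast, Corollary~\ref{cor:regular} has slack $O(1/n)$ with $N=\lfloor n/3\rfloor$.

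\appendix

\section{Proofs for finite-sample FDR control}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

Trimming gives $\rho_t\le\min(\theta_t,1/2)$. By induction $M_t>0$ and $\pi_t\le G_{t-1}$, so $G_t\ge0$. Also $\sum_t\pi_t+M_n=1$, so the lottery is well defined. Since $A_t$, $h_t$ and $M_{t-1}$ are predictable,~\eqref{eq:ipw} gives
\begin{equation}\label{eq:fair}
\EE_t[\pi_tf(A_t)]=M_{t-1}h_tQ(A_t)f(A_t)=M_{t-1}h_tQ(\eta\ind_{A_t})=\EE_t[\pi_tL_t].
\end{equation}
Therefore $\EE f(\hat A)=\EE\sum_t\pi_tf(A_t)=\EE\sum_t\pi_tL_t=q-\EE G_n\le q$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Write $k=n-t+1$ for the number of rounds left, and let $z_t=G_{t-1}/M_{t-1}-q$ for $t\le n+1$. Once $|z_t|>\gamma$, the state never changes again. Put $k_0=16W/(qu)$ and $\delta=k_0/N$, so that $\cE=2\varepsilon^2+7\delta$. In an active round, Cauchy--Schwarz gives $Q(B_t)^2\le Q(w_t\ind_{B_t})P_t(B_t)\le WQ(B_t)$. Hence $W\ge u$ and $k_0>16$.

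\paragraph{Step 1: one round.}
Let $\chi_t=Q(B_t\setminus A_t)/Q(B_t)$ be the trimmed fraction. In an active round $\min(\theta_t,1/2)\ge q/2$, so Markov's inequality gives the first bound in
\begin{equation}\label{eq:trim}
\chi_t\le\min\Big(1,\frac{2h_tW}{q}\Big)=\min\Big(1,\frac{k_0}{2k}\Big),\qquad |f(A_t)-f(B_t)|\le\chi_t .
\end{equation}
The second follows from $f(B_t)=(1-\chi_t)f(A_t)+\chi_tf(B_t\setminus A_t)$. Trimming removes the largest weights, so $Q(w_t\ind_{A_t})\le WQ(A_t)$. Thus $\EE_t\rho_t^2=h_t^2Q(w_t\ind_{A_t})\le h_tW\,\EE_t\rho_t$. As $\rho_t\le1/2$ as well,
\begin{equation}\label{eq:second}
2\,\EE_t\rho_t^2\le\min(1,k_0/k)\,\EE_t\rho_t .
\end{equation}

\paragraph{Step 2: late rounds rarely win.}
For $0\le k\le N$ and $t=n-k+1$, let $\mu_k=\EE[M_{t-1};\,|z_t|\le\gamma]$. Then $\mu_N=1$ and $\mu_{k-1}\le\mu_k$. If $k\ge k_0$, then~\eqref{eq:trim} gives $Q(A_t)\ge u/2$ in an active round. So $\EE_t\rho_t\ge2/k$ there, and $\mu_{k-1}\le(1-2/k)\mu_k$. For real $x\in[k_0,N]$, the product telescopes:
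\[
\mu_{\lfloor x\rfloor}\le\frac{\lfloor x\rfloor(\lfloor x\rfloor-1)}{N(N-1)}\le\frac{x^2}{N^2}.
\]
In particular $\mu_0\le\min(1,\delta^2)\le\delta$. Let $K=n-T+1$ on $\{T<\infty\}$. The last $j$ rounds receive expected total probability at most $\mu_j$, so $\PP(T<\infty,K\le x)\le x^2/N^2$ for all $x\ge k_0$. It follows that
\begin{equation}\label{eq:late}
\EE\sum_t\pi_t\min\Big(1,\frac{k_0}{n-t+1}\Big)=\int_0^1\PP\Big(T<\infty,\,K<\frac{k_0}{s}\Big)ds\le\int_0^1\min\Big(1,\frac{\delta^2}{s^2}\Big)ds\le2\delta .
\end{equation}

\paragraph{Step 3: the budget stays on course.}
Apply Lemma~\ref{lem:energy} with $S_t=G_t-qM_t$, $\xi_t=L_t-q$ and $d_t=f(A_t)-q$. Its hypothesis follows from~\eqref{eq:ipw} and~\eqref{eq:aim}, with error $e'_t=e_t+f(A_t)-f(B_t)$. By~\eqref{eq:trim} and~\eqref{eq:late},
\[
\EE\sum_t\pi_t(e_t')^2\le2\varepsilon^2+2\,\EE\sum_t\pi_t\chi_t\le2\varepsilon^2+4\delta .
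\]
In active rounds $\theta_t\in[0,1]$, so $|\xi_t-z_t|=|L_t-\theta_t|\le1$. By~\eqref{eq:second} and~\eqref{eq:late}, the last term in the lemma is at most $2\delta$. Hence
\[
\Lambda^{-1}\EE\big[(f(\hat A)-q)^2;\,T<\infty\big]+\EE[M_nz_{n+1}^2]\le2\varepsilon^2+6\delta ,
\]
which proves the third claim.

Recall that $G_n=M_n(q+z_{n+1})$ and $q+\gamma\le1$. If $|z_{n+1}|\le\gamma$, then $G_n\le M_n$. Otherwise both $M_n$ and $G_n$ are at most $M_nz_{n+1}^2/\gamma^2$. So $\EE M_n$ and $\EE G_n$ are both at most $\mu_0+(2\varepsilon^2+6\delta)/\gamma^2\le\cE/\gamma^2$. These two expectations equal $\PP(T=\infty)$ and $q-\EE f(\hat A)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:library} and~\ref{cor:regular}}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:library}]
Put $\nu=W/u$, $\ell=\log(2J)$ and $R=\sqrt{\nu N/\ell}$. In a pilot round, let $Z_{ti}=w_t(X_t)\ind\{X_t\in B^i\}L_t/Q(B^i)$. Its conditional mean is $f(B^i)$, and its conditional second moment is at most $\nu$. Truncating it at $R$ lowers the mean by at most $\nu/R$. Let $\hat f^i$ be the average of $\min(Z_{ti},R)$ over the pilot, and let $U=\max_i|\hat f^i-f(B^i)|$.

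We use Freedman's inequality~\cite{Freedman}. A martingale with increments bounded by $R$ and total conditional variance at most $V$ exceeds $\sqrt{2Vx}+Rx$ in absolute value with probability at most $2e^{-x}$. By a union bound, with probability at least $1-e^{-x}$,
\[
U\le\frac\nu R+\sqrt{\frac{2\nu(\ell+x)}{N}}+\frac{R(\ell+x)}{N}\le C(1+x)\sqrt{\frac{\nu\ell}{N}} .
\]
Integrating the tail gives $\EE U^2\le C\nu\ell/N$. Propose the list whose $\hat f^i$ is closest to $\theta_t$. Then $|f(B_t)-\theta_t|\le\varepsilon_0+2U$ in every active round, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
We argue conditionally on $\cF_{n_1}$. We have $\EE_tg_s=u^{-1}Q(B(v_s))\{F(v_s)-q\}$ and $\EE_tg_s^2\le\Lambda W/u$. So Lemma~\ref{lem:rm} applies with $v^\circ=v^*$ and gives $\EE(\hat v-v^*)^2\le\Lambda W/(uN)$. In active rounds $|\hat v+\theta_t-q|\le2a$, and the slope bounds give~\eqref{eq:aim} with $e_t=F(\hat v)-q$. Thus $\varepsilon^2\le\Lambda^3W/(uN)$.

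For the power, regard $\TP(B(v))=Q(B(v))\{1-F(v)\}$ as a function of $F(v)$. Since $F'\ge1$, its first two derivatives are bounded by $Cu$. Also $\TP(B(v^*))\ge(1-q)u$, and trimming removes mass at most $\Lambda u\chi_T$. Let $d_T=f(\hat A)-q$. By Taylor's theorem and~\eqref{eq:trim}, on $\{T<\infty\}$,
\[
\frac{\TP(\hat A)}{\TP(B(v^*))}\ge1+\beta d_T-Cd_T^2-C\chi_T,
\]
where $\beta$ is $\cF_{n_1}$-measurable and $|\beta|\le C$. Now $\EE[d_T;\,T<\infty]=\EE f(\hat A)-q+q\,\PP(T=\infty)$. By Theorem~\ref{thm:tight} and~\eqref{eq:late}, this quantity is $O(W/(uN))$. So are $\PP(T=\infty)$ and $\EE[d_T^2+\chi_T;\,T<\infty]$.
\end{proof}

\section{Proofs for efficient selection}

\subsection{Proof of Theorem~\ref{thm:prepay}}\label{app:prepay}

\paragraph{Part (i).}
By~\eqref{eq:ipw}, $\EE_t\hat f_t=f(B_t)$, and clearly $|\hat f_t|\le b$. The event $\{t\le\tau\}$ is predictable, so $\EE\zeta=0$ and $\EE\zeta^2\le b^2/n_1$. Since $n_1\ge b/\gamma$ and $H\ge0$, the stopping rule gives
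\begin{equation}\label{eq:reserve}
\zeta\le D\le q-3\gamma+b/n_1\le q-2\gamma .
\end{equation}
Both $H$ and $\phi_{B(v)}$ take values in $[0,1/u]$, and $|D|\le b$. Hence, for predictable $v$ and $t>n_1$,
\begin{equation}\label{eq:xi}
|\xi_t(v)|\le2b,\qquad \EE_t\xi_t(v)=F(v)-q+\zeta ,
\end{equation}
where $F(v)=f(B(v))$. When $\rho_t>0$,
\[
|z_{t+1}-z_t|=\frac{\rho_t}{1-\rho_t}\,|z_t-\xi_t|\le\frac{6b}{k-2}\le\gamma .
\]
The state is frozen once $|z_t|>\gamma$, so $|z_{n+1}|\le2\gamma$.

In this algorithm $\pi_t$ is predictable. So~\eqref{eq:xi} gives
\[
\EE\sum_t\pi_t\{f(A_t)-q+\zeta\}=\EE\sum_t\pi_t\xi_t=-\EE[M_nz_{n+1}].
\]
Using $\sum_t\pi_t=1-M_n$ and $\EE\zeta=0$, we obtain
\begin{equation}\label{eq:slack}
\EE f(\hat A)=q-\EE\big[M_n(q-\zeta+z_{n+1})\big].
\end{equation}
By~\eqref{eq:reserve}, $q-\zeta+z_{n+1}\ge0$. This proves (i).

\paragraph{Part (ii), step 1: the prepayment is close to the oracle list.}
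Let $\|\cdot\|$ be the norm of $L^2(Q)$. Expanding the square gives $\|\phi_A-\phi_B\|^2=Q(A\sd B)/\{Q(A)Q(B)\}$. Put $\phi^*=\phi_{B(v^*)}$ and $r=n_1^{-1}\sum_{t\le n_1}\|\phi_{B_t}-\phi^*\|$. Then $\EE r^2\le\iota/u^2$ and $\|H-(\tau/n_1)\phi^*\|\le r$.

If $\tau<n_1$, then $q-3\gamma<D=\zeta+Q(H\eta)\le\zeta+r+q\tau/n_1$. So in all cases
\begin{equation}\label{eq:tau}
1-\tau/n_1\le(3\gamma+|\zeta|+r)/q .
\end{equation}
Thus $\|H-\phi^*\|\le C(r+\gamma+|\zeta|)$. Define $\Xi=|\zeta|+\|H-\phi^*\|^2$, which is $\cF_{n_1}$-measurable. Since $N\le n_1$, we have $\EE\,\Xi\le C\omega$.

The conditional variance of $\xi_t(v)$ is at most $W\|\phi_{B(v)}-H\|^2$, and $\zeta$ is bounded. With~\eqref{eq:xi} and Assumption~\ref{ass:reg}, this gives
\begin{equation}\label{eq:small}
\EE_t\,\xi_t(v)^2\le C\big(|v-v^*|+\Xi\big).
\end{equation}

\paragraph{Step 2: the pilot.}
Let $\cG=\{|\zeta|\le a/2\}$. Azuma's inequality gives $\PP(\cG^c)\le2\exp\{-n_1a^2/(32b^2)\}\le CN^{-3/2}$. On $\cG$ there is $v^\circ$ with $F(v^\circ)=q-\zeta$ and $|v^\circ-v^*|\le|\zeta|$, so $|v^\circ|\le a$. By~\eqref{eq:xi}, $\EE_tg_s=F(v_s)-F(v^\circ)$, and Lemma~\ref{lem:rm} applies on $\cG$.

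We use the lemma twice. The bound $|g_s|\le2b$ gives $\EE[(v_s-v^\circ)^2\mid\cF_{n_1}]\le C/s$. Then~\eqref{eq:small} gives $\EE[g_s^2\mid\cF_{n_1}]\le C(s^{-1/2}+\Xi)$, and so
\[
\EE[(\hat v-v^\circ)^2\mid\cF_{n_1}]\le C(N^{-1/2}+\Xi)/N\qquad\text{on }\cG .
\]
The variable $e=F(\hat v)-q+\zeta$ is bounded, and $|e|\le\Lambda|\hat v-v^\circ|$ on $\cG$. Hence $\EE e^2\le C\omega/N$. Since $|\hat v-v^*|\le|e|+|\zeta|$, we also get $\EE|\hat v-v^*|\le C\omega$.

\paragraph{Step 3: the lottery.}
Apply Lemma~\ref{lem:energy} to the last $N$ rounds, with $d_t=F(\hat v+z_t)-q+\zeta=\lambda_tz_t+e$. When $\rho_t>0$ we have $M_{t-1}=k(k-1)/\{N(N-1)\}\le k^2/N^2$. Therefore $\sum_t\pi_t\rho_t\le4/N$. In those rounds,~\eqref{eq:small} gives
\[
\EE_t(\xi_t-z_t)^2\le C(\gamma+|\hat v-v^*|+\Xi),
\]
and the right side does not depend on $t$. The lemma yields
\[
\Lambda^{-1}\EE\big[(f(\hat A)-q+\zeta)^2;\,T<\infty\big]+\EE[M_nz_{n+1}^2]\le C\omega/N .
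\]
This is the first claim. If $|z_{n+1}|\le\gamma$, then all rounds with $k\ge k_1$ were used, and $M_n\le(k_1/N)^2\le C/(\gamma N)^2$. Otherwise $M_n\le M_nz_{n+1}^2/\gamma^2$. So $\PP(T=\infty)=\EE M_n\le C\omega/(\gamma^2N)$. By~\eqref{eq:slack}, $q-\EE f(\hat A)\le C\,\EE M_n$. \qed

\subsection{Proof of Corollary~\ref{cor:eff}}\label{app:eff}

The requirements on $N$ and $\gamma$ hold for large $n$, and $\omega=o(1/\log n)$. By Theorem~\ref{thm:prepay}, $\PP(T=\infty)=o(n^{-1}\log^4n)$ and
\[
\sqrt n\,\{f(\hat A)-q+\zeta\}\ind\{T<\infty\}\to0\quad\text{in }L^2 .
\]
It remains to study $\zeta$. The conditional variance of $\hat f_t$ is
\[
V_t=Q\Big(w_t\phi_{B_t}^2\big\{\eta_n(1-\eta_n)+(\eta_n-\hat\eta_t)^2\big\}\Big)-Q\big(\phi_{B_t}(\eta_n-\hat\eta_t)\big)^2 .
\]
The inequality $Q\le WP_t$ passes to the limit, so $w\le W$. Hence $Q(|w_t-w|)=\int w_tw\,d|P_t-P|\le W^2\|P_t-P\|_1$. All factors in $V_t$ are bounded, so the hypotheses give $n_1^{-1}\sum_{t\le n_1}\EE|V_t-\sigma_w^2|\to0$. Also $n_1/n\to1$, and $\tau/n_1\to1$ in $L^1$ by~\eqref{eq:tau}.

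Thus $\sqrt n\,\zeta$ is a sum of martingale differences of size $O(n^{-1/2})$, whose total conditional variance converges in $L^1$ to the constant $\sigma_w^2$. The martingale central limit theorem~\cite[Chapter~3]{HH} gives $\sqrt n\,\zeta\Rightarrow\mathcal N(0,\sigma_w^2)$. By Azuma's inequality $n\zeta^2$ is uniformly integrable, so $n\,\EE[\zeta^2;\,T<\infty]\to\sigma_w^2$. This proves both limits.

Finally, $Q(\hat A\sd B(v^*))\le\Lambda u|f(\hat A)-q|$ on $\{T<\infty\}$, and
\[
\EE\,Q(B(v^*)\sd A^*)\le\iota+\frac1{n_1}\sum_{t\le n_1}\EE\,Q(B_t\sd A^*)\to0 .
\]
So $Q(\hat A\sd A^*)\to0$ in probability. \qed

\section{Proofs of the negative results}

\subsection{Proof of Proposition~\ref{prop:pooled}}\label{app:pooled}

Let $Q$ be uniform on $[0,1]$, let every unit be null, and use the score $V(x,y)=x$. Put $x_0=1-n^{-1/2}$ and cut $[0,x_0]$ into $n^4$ equal cells. Let $I_s$ be the cell containing $X_s$ if $X_s\le x_0$, and let $I_s=[0,1]$ otherwise. Take $P_1=Q$ and
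\[
P_t=\frac12Q+\frac1{2(t-1)}\sum_{s<t}\mathrm{Unif}(I_s),\qquad t\ge2 .
\]
Then $w_t\le2$ and $\bar w\le2$ everywhere, and $\bar w\ge1$ on $(x_0,1]$. If $s<n$ and $X_s\le x_0$, round $n$ alone contributes at least $n^2/2$ to the density of $\bar P$ at $X_s$. So $\bar w(X_s)\le2/n^2$. The labeled points in $[0,x_0]$ therefore have total pooled weight at most $4$.

With probability tending to one, all $m$ test points lie in $[0,x_0]$. Each p-value and auxiliary p-value of WCS is a ratio. Its numerator is at most the weight of the labeled points below some test point, plus the weight of one test point, and hence at most $6$. Its denominator is at least the number of labeled points above $x_0$. That number stochastically dominates $\mathrm{Bin}(n,n^{-1/2}/2)$, so it tends to infinity in probability.

With probability tending to one, all these p-values are thus at most $q$. Every auxiliary rejection set then has size $m$, every unit passes the first step, and no pruning option removes any unit. The FDP is one on this event. \qed

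\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\sigma=\sigma_w$ in case (i) and $\sigma=\sigma_*$ in case (ii). In both cases $Q(\phi_{A^*}\psi)=1$. Fix $\Theta$, let $\eta_\vartheta=\eta+\vartheta\psi/\sqrt n$, and take $n$ large.

The policy does not depend on $\vartheta$. So the likelihood ratio of $\vartheta$ against $0$ is a product of $n$ Bernoulli ratios. Under $\vartheta=0$, each has conditional second moment at most $1+C\Theta^2/n$. By Cauchy--Schwarz, $\PP_\vartheta(E)\le e^{C\Theta^2}\PP_0(E)^{1/2}$ for every event $E$. The assumed convergences in probability therefore hold uniformly over $|\vartheta|\le\Theta$.

The score is a martingale, so the Fisher information is
\[
I_n(\vartheta)=\frac1n\sum_{t=1}^n\EE_\vartheta\,P_t\Big(\frac{\psi^2}{\eta_\vartheta(1-\eta_\vartheta)}\Big).
\]
In case (i), the function $\psi^2/\{\eta(1-\eta)\}$ is bounded and has $P$-integral $\sigma_w^{-2}$. In case (ii) it is the constant $\sigma_*^{-2}$. So in both cases $I_n(\vartheta)\to\sigma^{-2}$ uniformly.

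Let $\hat\vartheta$ be the projection of $\sqrt n\,\{q-f_0(\hat A)\}$ onto $[-\Theta,\Theta]$. When $Q(\hat A)>0$, we have $f_\vartheta(\hat A)=f_0(\hat A)+\vartheta Q(\phi_{\hat A}\psi)/\sqrt n$. Hence
\[
|\hat\vartheta-\vartheta|\le\sqrt n\,|f_\vartheta(\hat A)-q|+\Theta\,|Q(\phi_{\hat A}\psi)-1| .
\]
The last term is bounded and tends to zero in probability, uniformly in $\vartheta$. The event $Q(\hat A)=0$ has uniformly vanishing probability, and $|\hat\vartheta-\vartheta|\le2\Theta$ on it. So the root mean squared error of $\hat\vartheta$ is at most the square root of the risk in the definition of $\mathcal R$, plus $o(1)$.

The van Trees inequality~\cite{GL}, with prior density $\Theta^{-1}\cos^2\{\pi\vartheta/(2\Theta)\}$ on $[-\Theta,\Theta]$, states that
\[
\sup_{|\vartheta|\le\Theta}\EE_\vartheta(\hat\vartheta-\vartheta)^2\ge\Big\{\sup_{|\vartheta|\le\Theta}I_n(\vartheta)+\pi^2/\Theta^2\Big\}^{-1}.
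\]
It applies because the likelihood ratio is a positive polynomial in $\vartheta$ with bounded coefficients. Let $n\to\infty$ and then $\Theta\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:horizon}}\label{app:horizon}

Primes refer to $\eta'$, and $\beta$ denotes the bound in (b). Let $\bar f$ be the average of $f(\hat A_n)$ over the rule's own randomization. It is a function of the first $n$ observations, and $\bar f'=(1+\alpha)\bar f$.

Apply (a) to the rule that stops at $n$ exactly when $\bar f>q$. This gives
\[
0\ge\EE(\bar f-q)_++\EE\big[f(\hat A_{n'})-q;\ \bar f\le q\big]\ge\EE(\bar f-q)_+-\beta .
\]
In the same way $\EE'(\bar f'-q)_+\le\beta$.

On the event $E=\{\bar f>q(1-\alpha/4)\}$ we have $\bar f'-q\ge q\alpha/2$. So $\PP'(E)\le2\beta/(q\alpha)$. Since $\eta'\le1-c_0/2$, the $\chi^2$-divergence of one observation under $\eta$ from one under $\eta'$ is at most $2\alpha^2/c_0$. By Cauchy--Schwarz,
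\[
\PP(E)\le e^{n\alpha^2/c_0}\sqrt{2\beta/(q\alpha)}\le1/2 .
\]
Therefore $q-\EE\bar f\ge(q\alpha/4)\,\PP(E^c)-\EE(\bar f-q)_+\ge q\alpha/8-\beta\ge q\alpha/16$. \qed

\section{Supporting lemmas}

\begin{lemma}\label{lem:energy}
Let $\rho_t\in[0,1/2]$ and $\xi_t$ be bounded and adapted. Starting from $M_0=1$ and $S_0=0$, define
\[
z_t=S_{t-1}/M_{t-1},\qquad\pi_t=M_{t-1}\rho_t,\qquad M_t=M_{t-1}-\pi_t,\qquad S_t=S_{t-1}-\pi_t\xi_t .
\]
Suppose $\rho_t=0$ whenever $|z_t|>\gamma$. Suppose also that $\EE_t[\rho_t\xi_t]=d_t\,\EE_t\rho_t$, where $d_t=\lambda_tz_t+e_t$ for predictable $\lambda_t\in[1,\Lambda]$ and $e_t$. Then
\[
\Lambda^{-1}\,\EE\sum_t\pi_td_t^2+\EE[M_nz_{n+1}^2]\le\EE\sum_t\pi_te_t^2+2\,\EE\sum_t\pi_t\rho_t(\xi_t-z_t)^2 .
\]
\end{lemma}

\begin{proof}
We have $M_tz_{t+1}^2=M_{t-1}(z_t-\rho_t\xi_t)^2/(1-\rho_t)$. Write $z_t-\rho_t\xi_t=(1-\rho_t)z_t+\rho_t(z_t-\xi_t)$ and expand:
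\[
M_tz_{t+1}^2-M_{t-1}z_t^2=\pi_t(z_t^2-2z_t\xi_t)+\frac{\pi_t\rho_t}{1-\rho_t}(\xi_t-z_t)^2 .
\]
All terms are bounded, and $\EE[\pi_tz_t\xi_t]=\EE[\pi_tz_td_t]$. Summing over $t$ gives
\[
\EE[M_nz_{n+1}^2]+\EE\sum_t\pi_t(2z_td_t-z_t^2)\le2\,\EE\sum_t\pi_t\rho_t(\xi_t-z_t)^2 .
\]
It remains to note that, since $1\le\lambda_t\le\Lambda$,
\[
2z_td_t-z_t^2\ge\lambda_tz_t^2+2z_te_t=\frac{d_t^2-e_t^2}{\lambda_t}\ge\frac{d_t^2}{\Lambda}-e_t^2 .\qedhere
\]
\end{proof}

The last lemma is a standard bound for stochastic approximation.

\begin{lemma}\label{lem:rm}
In~\eqref{eq:rm}, let $v^\circ\in[-a,a]$ be $\cF_{n_1}$-measurable. Suppose $(v_s-v^\circ)\,\EE_{n_1+s}\,g_s\ge(v_s-v^\circ)^2$ for all $s$. Then
\[
\EE\big[(v_{s+1}-v^\circ)^2\mid\cF_{n_1}\big]\le\frac1{s(s+1)}\sum_{i\le s}\EE[g_i^2\mid\cF_{n_1}].
\]
\end{lemma}

\begin{proof}
Let $x_s=\EE[(v_s-v^\circ)^2\mid\cF_{n_1}]$. Projection does not increase the distance to $v^\circ$, so
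\[
x_{s+1}\le\frac{s-1}{s+1}\,x_s+\frac{\EE[g_s^2\mid\cF_{n_1}]}{(s+1)^2}.
\]
Multiply by $s(s+1)$ and sum over $s$.
\end{proof}

\end{document}
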